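# Instance-Optimal Random Walks for Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk neural network (RWNN) reads the record of a walk, and the cover time of the walk governs how long that record must be. Existing designs choose edge conductances by their performance on the worst graph. We ask which conductances are best for the graph at hand, whether they can be isomorphism invariant, and how expressive a model must be to find them. We give an invariant rule, computable in deterministic polynomial time, whose cover time on **every** graph is within a universal constant of the best achievable by any conductances. The rule depends only on 3-WL colors. In contrast, every rule computed by message passing loses a factor Ω(n/log n) on some graph, and this is tight. When hitting times are negligible, we identify the optimal cover time, including its leading constant, as the value of a convex program. In particular, no weighting of the two-dimensional torus covers it asymptotically faster than the uniform walk. Finally, dropping named neighbors from the record adds exactly m log m to the optimal walk length, up to constant factors.

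## 1 Introduction

Random walk neural networks make predictions on a graph by running a walk, recording it, and passing the record to a sequence model. Kim et al. (2025) showed that these models are invariant in probability if the edge conductances of the walk are invariant and the vertices are anonymized. They also showed that universality follows once the walk is long relative to its edge cover time. If the record lists previously named neighbors, the vertex cover time is enough.

This makes the choice of conductances an optimization problem. Kim et al. adopt the minimum degree local rule (MDLR), which covers every $n$-vertex graph in expected time $O(n^2)$ (David & Feige, 2018). No rule has a better worst case, because a path requires $\Omega(n^2)$ steps.

The worst case says little about a particular input, however, and three questions remain. First, what is the smallest cover time that conductances can achieve on a given graph? Second, is it compatible with invariance, or must a fast walk break symmetries? Third, can such conductances be computed efficiently, and could a graph neural network express them?

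**Table 1:** Cover time relative to the best conductances on the same graph. The parameter $\rho$ is defined in Section 2.2.

| Rule | Information used | Ratio to the optimum |
|---|---|---|
| MDLR | Endpoint degrees | $\Theta(n/\log n)$ in the worst case |
| Minimize the largest commute time | Whole graph | $O(\log n)$, by Matthews (1988) |
| Any message passing rule (§3.1) | 1-WL colors | $\Omega(n/\log n)$ in the worst case |
| Our polynomial-time rule (§2.3) | 3-WL colors | $O(1)$ |
| Best invariant rule (§2.2) | Whole graph | $1+O(\rho^{1/7})$ |

**Contributions.** Our starting observation is that the expected maximum of the Gaussian free field is convex in the conductances. By the theorem of Ding et al. (2012), invariance therefore costs at most a constant factor. We then determine the leading constant of the optimum. The difficulty is that a competing walk may have large hitting times, in which case the known asymptotics for cover times do not apply to it. We handle this by reweighting its edges by their expected traffic.

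To compute a rule, we construct an explicit convex function of conductances and vertex masses whose minimum gives the optimal cover time up to constants. This function does not increase under averaging over 3-WL color classes, even when those classes are not automorphism orbits. To our knowledge, this gives the first constant-factor algorithm for the fastest-covering reversible walk on a graph. The same rule is optimal up to constants for both recording functions.

## 2 Instance-Optimal Walks

We first fix the class of walks, then describe its optimum, and then construct the rule. All proofs are in Appendix A.2.

### 2.1 Conductance Rules

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges. A *conductance* is a vector $c\in(0,\infty)^E$. Its walk moves from $x$ to a neighbor $y$ with probability $c_{xy}/c(x)$, where $c(x)=\sum_y c_{xy}$. We write $|a|$ for the sum of the entries of a nonnegative vector $a$. The letter $K$ and the symbols $\lesssim,\asymp$ refer to universal constants.

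Let $C_V(c)$ be the expected time to visit all vertices from the worst starting vertex. Define $C_E(c)$ likewise for crossing all edges. Our benchmarks are
$$C_V^*(G)=\inf_c C_V(c),\qquad C_E^*(G)=\inf_c C_E(c).$$

A *rule* assigns a conductance $c_G$ to each graph $G$. We consider three classes.

- **Invariant rules** satisfy $c_G(u,v)=c_H(\pi(u),\pi(v))$ for every isomorphism $\pi:G\to H$.
- **1-WL rules** depend only on the 1-WL equivalence class of $G$ and the stable colors of $u$ and $v$. They include MDLR and all conductances predicted from endpoint features of a message passing network with constant inputs (Xu et al., 2019).
- **3-WL rules** depend only on the 3-WL equivalence class of $G$ and the stable color of the pair $(u,v)$.

We use 3-WL in its pair form, also called 2-FWL. It starts by coloring each ordered pair as equal, adjacent or nonadjacent. It then repeatedly refines the color $\chi(x,y)$ by the multiset of pairs $(\chi(x,z),\chi(z,y))$ over $z\in V$. Both 1-WL and 3-WL rules are invariant.

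### 2.2 The Optimal Cover Time

Let $R_c(x,y)$ denote effective resistance, and set $d_c=\sqrt{R_c}$. The Gaussian free field $\eta$ is the centered Gaussian process with $\eta_o=0$ at a chosen vertex $o$ and $\mathbb E(\eta_x-\eta_y)^2=R_c(x,y)$. For nonempty $A\subseteq V$, define
$$M_c(A)=\mathbb E\max_{x\in A}\eta_x,\qquad M(c)=M_c(V),\qquad D(c)=\max_{x,y}d_c(x,y).$$
None of these depends on $o$.

**Proposition 2.1.** *For each $A$, the function $c\mapsto M_c(A)$ is convex. So is $c\mapsto D(c)$.*

Thus the following quantities are the squared values of convex programs:
$$\Lambda(G)=\inf_{|c|=1}M(c)^2,\qquad \Gamma(G)=\inf_{|c|=1}D(c)^2 .$$
Here $2\Gamma$ is the smallest achievable maximum commute time. Put $\rho=\Gamma/\Lambda$. We always have $\rho\le2\pi$, and $\rho$ is small as soon as *some* walk on $G$ has hitting times much smaller than $C_V^*(G)$.

Let $C_V^{\rm inv}(G)$ be the infimum of $C_V(c)$ over conductances preserved by all automorphisms of $G$. These are exactly the conductances an invariant rule can assign to $G$.

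**Theorem 2.2.** *Every graph satisfies $C_V^{\rm inv}(G)\asymp C_V^*(G)\asymp\Lambda(G)$. Moreover,*
$$(1-K\rho^{1/7})\,\Lambda\;\le\; C_V^*(G)\;\le\; C_V^{\rm inv}(G)\;\le\;(1+K\rho^{1/3})\,\Lambda .$$

### 2.3 A Polynomial-Time Rule

The invariant walk in Theorem 2.2 comes from averaging over automorphisms, and finding their orbits is as hard as testing isomorphism. Color classes are easy to find, but Proposition 2.1 does not justify averaging over them. We therefore replace $M$ by a function built from matrix inverses.

Let $L_c$ be the weighted Laplacian and $\mathcal E_c(f)=f^\top L_cf=\sum_{uv\in E}c_{uv}(f(u)-f(v))^2$. For masses $a\in(0,\infty)^V$, define
$$\kappa_x(c,a)=\min_{f(x)=1}\Big\{\mathcal E_c(f)+\sum_y a_yf(y)^2\Big\}=\frac1{[(L_c+\operatorname{diag}a)^{-1}]_{xx}}.\tag{1}$$
This is the effective conductance from $x$ to a ground vertex attached to each $y$ with conductance $a_y$. As a minimum of linear functions, it is jointly concave in $(c,a)$.

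Let $q=\lceil2\log_2n\rceil$. On the polytope
$$\mathcal P=\Big\{(c,\mu):\ c_e\ge\tfrac1{2m},\ |c|\le1,\ \mu_x\ge\tfrac1{2n},\ |\mu|\le1\Big\},$$
define the convex function
$$\Phi(c,\mu)=\max_{x\in V}\ \sum_{j=-2}^{q}\sum_{k=0}^{q}2^j\Big(1-\kappa_x(4^jc,\,2^{k^2}\mu)\Big)_+ .\tag{2}$$
At each distance scale $2^j$, the inner sum measures how much the mass must be amplified before $x$ is well connected to the ground.

**Proposition 2.3.** *Every $(c,\mu)\in\mathcal P$ satisfies $M(c)\lesssim\Phi(c,\mu)$ and $\Phi(c,\mu)\ge3/32$. Conversely, $\min_{\mathcal P}\Phi\lesssim\sqrt{\Lambda(G)}$.*

The stable 3-WL coloring groups vertices by $\chi(x,x)$ and edges by $\{\chi(x,y),\chi(y,x)\}$. Write $\bar\mu$ and $\bar c$ for averages over these classes.

**Proposition 2.4.** *If $(c,\mu)\in\mathcal P$, then $(\bar c,\bar\mu)\in\mathcal P$ and $\Phi(\bar c,\bar\mu)\le\Phi(c,\mu)$.*

Our rule $c^\star$ has three steps:

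1. Compute the stable 3-WL coloring.
2. Minimize $\Phi$ to additive error $1$ over the points of $\mathcal P$ that are constant on classes.
3. Return the conductance and discard the masses.

**Theorem 2.5.** *This procedure can be implemented as a 3-WL rule running in deterministic polynomial time. On every graph,*
$$C_V(c^\star_G)\lesssim C_V^*(G).$$

## 3 Analysis

We now relate the rule to the other components of an RWNN. We ask whether a weaker model could choose the walk, and how the recording function changes the optimum.

### 3.1 Expressive Power Needed to Choose a Walk

The *competitive ratio* of a rule is the maximum of $C_V(c_G)/C_V^*(G)$ over graphs with at most $n$ vertices.

**Theorem 3.1.** *Every 1-WL rule has competitive ratio $\Omega(n/\log n)$, and MDLR has competitive ratio $O(n/\log n)$.*

By this measure, message passing of any depth improves on MDLR by at most a constant factor. Passing to 3-WL reduces the ratio to $O(1)$. This holds even on graphs that 3-WL cannot identify, so choosing a good walk takes less expressive power than the isomorphism tasks for which the walk is used.

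### 3.2 Named Neighbors and Walk Length

Call a record *complete* if it contains all vertices and edges. With anonymization alone, this requires crossing every edge. With named neighbors, it requires only visiting every vertex. The next theorem compares the two when each is given its best walk.

**Theorem 3.2.** *On every graph,*
$$C_E(c^\star_G)\asymp C_E^*(G)\asymp C_V^*(G)+m\log m .$$

Since $C_V^*(G)\gtrsim n\log n$ (Lemma A.4), named neighbors shorten an optimal walk by at most a factor of order $m/n$. They give more than a constant factor precisely when $m\log m\gg C_V^*(G)$.

**Corollary 3.3.** *Fix either recording function. Suppose some conductance on $G$ produces a complete record within $l$ steps with probability at least $1/2$, from every start. Then, for $0<\delta<1$, the walk of $c_G^\star$ does so within $Kl\lceil\log_2(1/\delta)\rceil$ steps with probability at least $1-\delta$, from every start.*

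A complete record determines $G$ up to isomorphism. This length therefore suffices in the universality argument of Kim et al. (2025, Theorem 3.2).

## 4 Related Work

**Designing fast walks.** MDLR was proposed by Abdullah et al. (2015). David & Feige (2018) proved its quadratic bound, and noted that it is slower than the uniform walk by a factor of order $n/\log n$ on a double star. Instance-wise convex optimization is known for the spectral gap (Boyd et al., 2004) and for effective resistances (Ghosh et al., 2008). Averaging over automorphisms is used for fastest mixing by Boyd et al. (2009). Minimizing the largest commute time and applying Matthews (1988) gives an $O(\log n)$ approximation to $C_V^*$, the best earlier guarantee we know of. Bukh & Dubroff (2026) study steered walks, and Ito et al. (2025) replace walks by depth-first searches. Both leave the class of conductance walks.

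**Evaluating a given walk.** Ding et al. (2012) characterized cover times up to constants through the free field and majorizing measures (Talagrand, 1987). Zhai (2018) obtained the leading constant when hitting times are negligible. Borst et al. (2021) treat majorizing measures as a convex program for a fixed metric. In our problem the metric is itself a variable, which is why we need the joint convexity of (2).

**Borrowed techniques.** Proposition 2.1 combines simultaneous diagonalization with the classical contraction principle. Our use of Foster's theorem on separated sets follows Ding et al. (2012). Projection onto a matrix algebra is a standard reduction in semidefinite programming (Bachoc et al., 2012).

## 5 Examples

**Edge-transitive graphs.** Here the only invariant walk is the uniform one. If its maximum hitting time is negligible relative to its cover time, then $\rho\to0$, and Theorem 2.2 shows that it is asymptotically optimal. On the $N\times N$ torus, hitting times are $O(N^2\log N)$ and the uniform cover time is asymptotic to $\frac4\pi N^2\ln^2N$ (Dembo et al., 2004). Hence **every** conductance on the torus satisfies
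$$C_V(c)\ge\Big(\frac4\pi-o(1)\Big)N^2\ln^2N,$$
with an error term independent of $c$.

**Lollipop graphs.** Kim et al. compare walks on lollipops. Attach a path of $p=\lceil\sqrt s\,\rceil$ edges to a clique on $s$ vertices. By inequality (3) below, the uniform walk needs $\Omega(s^{5/2})$ steps and MDLR needs $\Omega(s^{3/2})$. Now give clique edges conductance $1/s$ and path edges conductance $p$. Then $|c|\lesssim s$ and $D(c)\lesssim1$, so the cover time is $O(s\log s)$. Thus $c^\star$ completes a record in $\Theta(s\log s)$ expected steps with named neighbors, and $\Theta(s^2\log s)$ without them.

**Cycles.** Reversibility is essential. A deterministic rotation covers the $n$-cycle in $n-1$ steps, whereas the only invariant first-order walk takes $n(n-1)/2$ in expectation.

## 6 Conclusion

An RWNN can use a single invariant rule that is, up to a constant factor, as fast on every graph as conductances tuned for that graph. The rule is computable in polynomial time from 3-WL colors, and no message passing rule can replace it. When hitting times can be made negligible, invariance does not affect even the leading constant.

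## References

- M. A. Abdullah, C. Cooper, M. Draief. Speeding up cover time of sparse graphs using local knowledge. *IWOCA*, 2015.
- C. Bachoc, D. Gijswijt, A. Schrijver, F. Vallentin. Invariant semidefinite programs. *Handbook on Semidefinite, Conic and Polynomial Optimization*, 2012.
- S. Borst, D. Dadush, N. Olver, M. Sinha. Majorizing measures for the optimizer. *ITCS*, 2021.
- S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- S. Boyd, P. Diaconis, P. Parrilo, L. Xiao. Fastest mixing Markov chain on graphs with symmetries. *SIAM J. Optim.*, 2009.
- B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.
- R. David, U. Feige. Random walks with the minimum degree local rule have $O(n^2)$ cover time. *SIAM J. Comput.*, 2018.
- A. Dembo, Y. Peres, J. Rosen, O. Zeitouni. Cover times for Brownian motion and random walks in two dimensions. *Ann. of Math.*, 2004.
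- J. Ding, J. R. Lee, Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. of Math.*, 2012.
- N. Eisenbaum, H. Kaspi, M. Marcus, J. Rosen, Z. Shi. A Ray–Knight theorem for symmetric Markov processes. *Ann. Probab.*, 2000.
- A. Ghosh, S. Boyd, A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 2008.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Ito, D. Koutra, J. Wiens. Random search neural networks for efficient and expressive graph learning. *NeurIPS*, 2025.
- J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Lupu. From loop clusters and random interlacements to the free field. *Ann. Probab.*, 2016.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
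- P. Matthews. Covering problems for Markov chains. *Ann. Probab.*, 1988.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- B. Weisfeiler, A. Leman. A reduction of a graph to a canonical form and an algebra arising during this reduction. *Nauchno-Technicheskaya Informatsia*, 1968.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- A. Zhai. Exponential concentration of cover times. *Electron. J. Probab.*, 2018. Numbering follows arXiv:1407.7617.

## A Appendix

### A.1 Known Results

**(F1) Electrical networks** (Lyons & Peres, 2016). The resistance $R_c$ is a metric. For $x\ne y$, its reciprocal is the minimum of $\mathcal E_c(f)$ subject to $f(x)=1$ and $f(y)=0$, and the minimizer takes values in $[0,1]$. The commute time is $2|c|R_c(x,y)$. Consequently, for $x\neq y$,
$$|f(x)-f(y)|\le d_c(x,y)\sqrt{\mathcal E_c(f)},\qquad R_c(x,y)\ge\frac1{c(x)},\qquad C_V(c)\ge|c|D(c)^2.\tag{3}$$
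Foster's theorem states that $\sum_{xy\in E}c_{xy}R_c(x,y)=n-1$.

**(F2) Gaussian inequalities** (Ledoux & Talagrand, 1991).

- *Comparison.* If $d_{c'}\le\lambda d_c$ on $A$, then $M_{c'}(A)\le\lambda M_c(A)$. In particular, increasing conductances cannot increase $M_c(A)$ or $D(c)$. Both are homogeneous of degree $-1/2$ in $c$.
- *Minoration.* If $N$ vertices are pairwise at $d_c$-distance at least $r$, then $M(c)\gtrsim r\sqrt{\log N}$. Also $M_c(\{x,y\})=d_c(x,y)/\sqrt{2\pi}$, so $D\le\sqrt{2\pi}M$.
- *Concentration.* Each $\max_A\eta$ is subgaussian about its mean with parameter $D(c)$. Hence, if $V=A_1\cup\dots\cup A_N$, then $M(c)\le\max_iM_c(A_i)+D(c)\sqrt{2\ln N}$.

**(F3) Majorizing measures** (Talagrand, 1987). Let $B(x,r)$ be the closed $d_c$-ball. For a probability measure $\nu$ on $V$, put $h^\nu_x(r)=\sqrt{\log_2(1/\nu(B(x,r)))}$. Then
$$M(c)\asymp\inf_\nu\max_x\int_0^\infty h_x^\nu(r)\,dr.$$

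**(F4) Cover times.** We have $C_V(c)\asymp|c|M(c)^2$ (Ding et al., 2012, Theorem 1.9). We also have $C_V(c)\le|c|(M(c)+KD(c))^2$, by integrating the tail bound of Zhai (2018, Theorem 1.1 and Remark 1.4).

**(F5) Local times.** Give the walk independent exponential holding times of mean one, which leaves expected cover times unchanged. Let $\ell_s(x)$ be the time spent at $x$ up to time $s$, divided by $c(x)$. Start at $o$, let $\tau(t)=\inf\{s:\ell_s(o)\ge t\}$, and let $\eta$ be an independent free field with $\eta_o=0$. As random vectors indexed by $V$,
$$\ell_{\tau(t)}+\tfrac12\eta^2\overset d=\tfrac12(\eta+\sqrt{2t})^2,\qquad \sqrt{2\ell_{\tau(t)}}\preceq(\eta+\sqrt{2t})_+ .$$
The identity is due to Eisenbaum et al. (2000). The stochastic domination is due to Lupu (2016) and Zhai (2018, Theorem 3.1).

### A.2 Proofs

#### A.2.1 Proof of Proposition 2.1 (Section 2.2)

Let $Q_0,Q_1$ be the Laplacians of $c_0,c_1$ with the row and column of $o$ deleted. Both are positive definite. Hence $Q_0=S^\top S$ and $Q_1=S^\top\operatorname{diag}(\lambda)S$ for some invertible $S$ and positive vector $\lambda$.

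The covariance of the free field is the inverse of this reduced Laplacian. For a standard Gaussian vector $\xi$, the field of $(1-s)c_0+sc_1$ therefore has the law of
$$S^{-1}\operatorname{diag}(a(s))\,\xi,\qquad a_i(s)=(1-s+s\lambda_i)^{-1/2},$$
extended by zero at $o$.

Set $F(a)=\mathbb E\max_{x\in A}[S^{-1}\operatorname{diag}(a)\xi]_x$. This function is convex and is even in each coordinate. It is therefore nondecreasing in each coordinate on the positive orthant. Every $a_i(s)$ is convex, so $F(a(s))$ is convex.

The claim for $D$ follows from $D(c)=\sqrt{2\pi}\max_{x,y}M_c(\{x,y\})$. ∎

#### A.2.2 Proof of Theorem 2.2 (Section 2.2)

We begin with the expected local times of a covering walk. Let $\sigma_A$ be the first time all of $A$ has been visited, and let $g_{z,A}(x)=\mathbb E_z\ell_{\sigma_A}(x)$.

**Lemma A.1.** *Let $g=g_{z,V}$. Then $\mathcal E_c(g)\le D(c)^2$. If $R_c\le r$ on $A\times A$, then $2g(x)\ge M_c(A)^2-2r$ for every $x\in A$.*

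*Proof.* Consider first any $g_{z,A}$. The expected number of jumps from $x$ to $y$ up to time $\sigma_A$ is $c_{xy}g_{z,A}(x)$. Subtracting arrivals from departures gives
$$(L_cg_{z,A})(x)=\mathbf 1_{x=z}-\mathbb P_z(X_{\sigma_A}=x).$$
Thus $|f^\top L_cg_{z,A}|\le\max f-\min f$ for every $f$. Taking $f=g_{z,A}$ and using (3) proves the energy bound. Next take $f$ with $L_cf=\mathbf 1_x-\mathbf 1_y$. Its range has length $R_c(x,y)$ by the maximum principle, so
$$|g_{z,A}(x)-g_{z,A}(y)|\le R_c(x,y).\tag{4}$$

Now start at $o\in A$, pin $\eta$ there, and put $Z=-\min_A\eta\ge0$. If $\ell_{\sigma_A}(o)<t$, then $\ell_{\tau(t)}$ is positive on all of $A$. The domination in (F5) gives
$$\mathbb P_o(\ell_{\sigma_A}(o)<t)\le\mathbb P(Z^2/2<t).$$
Hence $2g_{o,A}(o)\ge\mathbb EZ^2\ge M_c(A)^2$. By (4), $2g_{o,A}(x)\ge M_c(A)^2-2r$ for $x\in A$. Finally, the strong Markov property at the first visit to $A$ gives $g(x)\ge\min_{o\in A}g_{o,A}(x)$. ∎

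**Upper bound.** Set $\varepsilon=\rho^{1/3}$. Choose $c,b$ with $|c|=|b|=1$, $M(c)^2\le(1+\varepsilon)\Lambda$ and $D(b)^2\le2\Gamma$. By Proposition 2.1, averaging them over the automorphism group preserves these bounds. Applying (F4) to the invariant conductance $c+\varepsilon b$ gives
$$C_V^{\rm inv}\le(1+\varepsilon)\Big(\sqrt{(1+\varepsilon)\Lambda}+K\sqrt{2\Gamma/\varepsilon}\Big)^2\le(1+K'\varepsilon)\Lambda .$$
Here we used $\Gamma/\varepsilon=\varepsilon^2\Lambda$ and $\rho\le2\pi$. Since (F4) also gives $C_V^*\asymp\Lambda$, the first assertion of the theorem follows.

**Lower bound.** Now set $\varepsilon=\rho^{1/7}$. We may assume $\varepsilon\le1/2$, since otherwise the bound is trivial for $K\ge2$. Fix any $c$ with $|c|=1$, and let $T=C_V(c)$. By (F4), $\Lambda\le M(c)^2\lesssim T$. We will build a conductance of total weight about $T$ whose expected maximum is at most about $1$.

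*Step 1: partition.* Take a maximal set of vertices with pairwise $d_c$-distances at least $\varepsilon^2\sqrt T/2$. Assigning each vertex to a nearest one gives cells $A_1,\dots,A_N$ with $R_c\le\varepsilon^4T$ inside each cell. Minoration gives $\sqrt{\log N}\lesssim\varepsilon^{-2}$.

*Step 2: reweighting.* Take $g$ from Lemma A.1 for any start $z$, and define
$$\psi=\sqrt{2g+\varepsilon T},\qquad c'_{uv}=c_{uv}\,\frac{\psi(u)^2+\psi(v)^2}{2}.$$
Since $\sum_xc(x)g(x)\le T$ and $\sum_xc(x)=2$, we have $|c'|\le(1+\varepsilon)T$. Since $2\varepsilon^4\le\varepsilon$, Lemma A.1 gives $\psi\ge M_c(A_i)$ on $A_i$. Together with (3), it also gives
$$\mathcal E_c(\psi)\le\frac{\mathcal E_c(g)}{\varepsilon T}\le\frac{D(c)^2}{\varepsilon T}\le\frac1\varepsilon .$$

*Step 3: comparison within a cell.* Let $x\ne y$ lie in $A_i$. Let $f:V\to[0,1]$ minimize $\mathcal E_{c'}$ subject to $f(x)=1$ and $f(y)=0$. On each edge,
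$$(\psi f)(u)-(\psi f)(v)=\tfrac{\psi(u)+\psi(v)}2\,(f(u)-f(v))+\tfrac{f(u)+f(v)}2\,(\psi(u)-\psi(v)).$$
By (3) and the triangle inequality in the weighted Euclidean norm,
$$\frac{\psi(x)}{d_c(x,y)}\le\sqrt{\mathcal E_c(\psi f)}\le\sqrt{\mathcal E_{c'}(f)}+\sqrt{\mathcal E_c(\psi)}\le\frac1{d_{c'}(x,y)}+\varepsilon^{-1/2}.$$
The left side is at least $\varepsilon^{-3/2}$, so the last term is at most an $\varepsilon$ fraction of it. Therefore
$$d_{c'}(x,y)\le\frac{d_c(x,y)}{(1-\varepsilon)M_c(A_i)}.$$
Gaussian comparison yields $M_{c'}(A_i)\le1/(1-\varepsilon)\le1+2\varepsilon$. This also holds for singleton cells, where the expected maximum is zero.

*Step 4: joining the cells.* Put $c''=c'+\varepsilon Tb$, with $b$ as above. Then $|c''|\le(1+2\varepsilon)T$ and
$$D(c'')^2\le\frac{2\Gamma}{\varepsilon T}\lesssim\frac\rho\varepsilon=\varepsilon^6.$$
Concentration gives $M(c'')\le1+2\varepsilon+D(c'')\sqrt{2\ln N}\le1+K\varepsilon$. By homogeneity,
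$$\Lambda\le|c''|M(c'')^2\le(1+K'\varepsilon)T.$$
Thus $T\ge(1-K'\varepsilon)\Lambda$ for every $c$. ∎

#### A.2.3 Proof of Proposition 2.3 (Section 2.3)

Two lemmas connect $\kappa$ to the resistance metric. The first says that nearby mass grounds a vertex. The second says that a given amount of mass cannot ground many distant vertices.

**Lemma A.2.** *For $t>0$ and $r\ge0$,*
$$\kappa_x(tc,a)\ge\Big(\frac{r^2}t+\frac1{a(B(x,r))}\Big)^{-1}.$$

*Proof.* Let $f(x)=1$, and let $y$ minimize $|f|$ on $B(x,r)$. By (3),
$$1\le r\sqrt{\mathcal E_c(f)}+|f(y)|\le\frac r{\sqrt t}\sqrt{t\mathcal E_c(f)}+\sqrt{\frac{\sum_va_vf(v)^2}{a(B(x,r))}}.$$
The claim follows by Cauchy–Schwarz. ∎

**Lemma A.3.** *If $S\ne\emptyset$ and $R_c(x,y)\ge8t$ for all distinct $x,y\in S$, then*
$$\sum_{x\in S}\kappa_x(tc,a)\le\frac{|S|-1}4+|a|.$$

*Proof.* For $x\in S$, let $f_x$ equal $\mathbf 1_x$ on $S$ and be harmonic elsewhere. These functions are nonnegative and sum to one. Hence $\sum_x\sum_ya_yf_x(y)^2\le|a|$.

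The Schur complement of $L_c$ onto $S$ is the Laplacian of a network $\tilde c$ on $S$. It has the same effective resistances, and $\mathcal E_c(f_x)=\tilde c(x)$. Foster's theorem for $\tilde c$ gives $8t|\tilde c|\le|S|-1$. Therefore $\sum_xt\mathcal E_c(f_x)=2t|\tilde c|\le(|S|-1)/4$. Substitute the $f_x$ into (1). ∎

**Bounding $M$ by $\Phi$.** Fix $(c,\mu)\in\mathcal P$, and write $D=D(c)$. For distinct vertices, $1\le R_c\le2m(n-1)<n^3$. Put $r_j=\sqrt8\,2^j$, and let $J$ be the least integer with $r_J>D$. Then $-1\le J\le q$.

Apply Lemma A.3 to a pair at distance $D$, with $t=4^{J-1}$ and $a=\mu$. One of the two vertices has $\kappa\le5/8$. The corresponding term of (2) shows that
$$\Phi\ge\tfrac38\,2^{J-1}\ge\tfrac3{32}.\tag{5}$$

For $-2\le j<J$, let $k_j(x)$ be the least $k\ge0$ with $\kappa_x(4^jc,2^{k^2}\mu)\ge3/4$. It is at most $q$, because $\kappa_x\ge2^{q^2}\mu_x\ge1$ when $k=q$. Each $k<k_j(x)$ contributes at least $2^j/4$ to (2), so
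$$\sum_{j=-2}^{J-1}2^jk_j(x)\le4\Phi.\tag{6}$$

Let $S_{j,k}$ be a maximal subset of $\{x:k_j(x)=k\}$ with pairwise distances at least $r_j$. Lemma A.3 gives $\frac34|S_{j,k}|\le\frac14|S_{j,k}|+2^{k^2}$, so $|S_{j,k}|\le2^{k^2+1}$.

For each $(j,k)$, place mass $2^{j-J}2^{-k-1}2^{-k^2-1}$ on every point of $S_{j,k}$. The total is at most one. Add mass arbitrarily to obtain a probability measure $\nu$. By maximality, $B(x,r_j)$ meets $S_{j,k}$ for $k=k_j(x)$. Hence
$$h_x^\nu(r_j)\le\sqrt{J-j+k^2+k+2}\le k_j(x)+J-j+1 .$$
The function $h^\nu_x$ is nonincreasing and vanishes from $r_J$ on. It is constant on $[0,r_{-2}]$, because $r_{-2}<1$. By (5) and (6),
$$\int_0^\infty h_x^\nu\le\sum_{j=-2}^{J-1}r_{j+1}\big(k_j(x)+J-j+1\big)\lesssim\Phi+2^J\lesssim\Phi .$$
Now (F3) gives $M(c)\lesssim\Phi$.

**Bounding the minimum of $\Phi$.** Let $|c_0|=1$, and put $c=c_0/2+1/(2m)$. Then $M(c)\le\sqrt2M(c_0)$. By (F3), there is a probability measure $\nu$ with $\int h_x^\nu\lesssim M(c)$ for all $x$. Put $\mu=\nu/2+1/(2n)$, so that $(c,\mu)\in\mathcal P$ and $|\mu|=1$. Fix $x$, write $D=D(c)$, and split the sum in (2) by scale.

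If $2^{j-1}\ge D$, apply Lemma A.2 with $r=D$. The terms with $k\ge1$ vanish, and the term with $k=0$ is at most $D^2/2^j$. These scales contribute at most $D$ in total.

If $2^{j-1}<D$, apply Lemma A.2 with $r=2^{j-1}$. A term vanishes once $2^{k^2}\nu(B(x,r))\ge4$. So at most $3+h_x^\nu(2^{j-1})$ terms survive, each at most $2^j$. Moreover,
$$2^jh_x^\nu(2^{j-1})\le4\int_{2^{j-2}}^{2^{j-1}}h_x^\nu .$$

Altogether, $\Phi(c,\mu)\le13D+4\max_x\int h_x^\nu\lesssim M(c_0)$. Take the infimum over $c_0$. ∎

#### A.2.4 Proof of Proposition 2.4 (Section 2.3)

Averaging preserves sums and lower bounds, so $(\bar c,\bar\mu)\in\mathcal P$.

Let $\mathcal A$ be the space of matrices that are constant on the stable color classes. It contains the identity and the all-ones matrix, and is closed under transposition and matrix multiplication (Weisfeiler & Leman, 1968). By Cayley–Hamilton, it contains the inverses of its invertible elements. For a vertex class $F$, it contains the diagonal indicator $I_F$. Averaging entries over color classes, $Z\mapsto\bar Z$, is the orthogonal projection onto $\mathcal A$ for the inner product $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$.

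We first check that $\overline{L_c}=L_{\bar c}$. The off-diagonal entries agree because $L_c$ is symmetric. The row sums of $\overline{L_c}$ form the diagonal of $\overline{L_c}\mathbf 1\mathbf 1^\top\in\mathcal A$, so they are constant on each $F$. Their total over $F$ is
$$\langle\overline{L_c},I_F\mathbf 1\mathbf 1^\top\rangle=\langle L_c,I_F\mathbf 1\mathbf 1^\top\rangle=0.$$
All row sums therefore vanish, and the diagonal entries agree as well.

Now fix $t>0$ and masses $a$, and let $Q=tL_c+\operatorname{diag}a$. Then $\bar Q=tL_{\bar c}+\operatorname{diag}\bar a$, and $W=\bar Q^{-1}$ lies in $\mathcal A$. Its diagonal has a constant value $\omega$ on $F$, so $\kappa_x(t\bar c,\bar a)=1/\omega$ for $x\in F$. Using $W\mathbf 1_x/\omega$ as the test function in (1),
$$\sum_{x\in F}\kappa_x(tc,a)\le\frac{\langle Q,WI_FW\rangle}{\omega^2}=\frac{\langle\bar Q,WI_FW\rangle}{\omega^2}=\frac{\operatorname{tr}(I_FW)}{\omega^2}=\frac{|F|}\omega .$$
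So the value of $\kappa$ on $F$ after averaging is at least its mean over $F$ before averaging.

The function $s\mapsto(1-s)_+$ is convex and nonincreasing. Hence each term of (2) at $(\bar c,\bar\mu)$ is at most the mean over $F$ of the same term at $(c,\mu)$. Sum over $j,k$ and maximize over $F$. ∎

#### A.2.5 Proof of Theorem 2.5 (Section 2.3)

**Guarantee.** By Proposition 2.4, restricting to points constant on classes does not change the minimum of $\Phi$. Proposition 2.3, including the bound $\Phi\ge3/32$, then gives
$$M(c^\star_G)\lesssim\min_{\mathcal P}\Phi+1\lesssim\sqrt\Lambda.\tag{7}$$
Since $|c^\star_G|\le1$, (F4) yields $C_V(c_G^\star)\lesssim\Lambda\lesssim C_V^*(G)$.

**Running time.** Compute the coloring in polynomial time, naming colors canonically by sorting at each round. Use a vector $z$ with one coordinate per edge class and one per vertex class. The feasible set lies in the unit cube. It contains the ball of radius $1/(4n^2)$ around the point $c\equiv3/(4m)$, $\mu\equiv3/(4n)$.

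On this set, $0\le\Phi\le U:=(q+1)2^{q+1}$. At a rational point, $\Phi$ can be evaluated exactly with $O(\log^2n)$ matrix inversions. Thus
$$\{(z,s):z\text{ feasible},\ \Phi(z)\le s\le U+2\}$$
is a convex body with known inner and outer balls and a polynomial-time membership test. Over such a body, the ellipsoid method minimizes a linear function to any fixed additive error in deterministic polynomial time (Grötschel et al., 1988, Section 4.3). We apply it to $s$.

**Dependence on colors.** Suppose 3-WL does not distinguish $G$ and $H$. Their color classes have the same names and sizes. Matching the class indicators gives an isomorphism between their algebras $\mathcal A$ that preserves both matrix and entrywise products.

For each $z$, this isomorphism matches the weighted adjacency matrices, hence the Laplacians, and hence the inverses in (1). The deterministic optimizer therefore receives the same input and the same membership answers on both graphs, and returns the same $z$. ∎

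#### A.2.6 Proof of Theorem 3.1 (Section 3.1)

We use the following standard bound, whose proof is included for completeness.

**Lemma A.4.** *Every conductance on an $n$-vertex graph has $C_V(c)\gtrsim n\log n$.*

*Proof.* Normalize $|c|=1$. More than $n/2$ vertices have $c(x)\le4/n$. By (3), their pairwise resistances are at least $n/4$. Apply minoration and (F4). ∎

MDLR has cover time at most $18n^2$ (David & Feige, 2018, Theorem 1). With Lemma A.4, this gives the upper bound on its ratio.

For the lower bound, take two cliques on $s=\lfloor n/2\rfloor\ge4$ vertices. Delete an edge $a_ib_i$ from clique $i$, and add the edges $a_1a_2$ and $b_1b_2$. The graph is $(s-1)$-regular, so every 1-WL rule produces the uniform walk. With unit conductances, $|c|=s(s-1)$ and the resistance between vertices on opposite sides is at least $1/2$. By (3), the cover time is at least $s(s-1)/2$.

Now raise the conductance of the two added edges to $s$. Two vertices on the same side have at least $s-3$ common neighbors, so their resistance is at most $2/(s-3)$. Hence $D^2\lesssim1/s$, while $|c|\lesssim s^2$. Since $M\le D\sqrt{2\ln(2s)}$, (F4) gives $C_V^*\lesssim s\log s$. ∎

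#### A.2.7 Proofs of Theorem 3.2 and Corollary 3.3 (Section 3.2)

**Lower bound.** Fix any $c$. Clearly $C_E(c)\ge C_V(c)$. Subdivide each edge $e$ into two edges of conductance $c_e$. The successive moves of the new walk between distinct original vertices form the original walk. Each move takes four steps in expectation, independently of that trajectory.

Once these moves have crossed every original edge, all $n+m$ vertices have been visited. Lemma A.4 gives $4C_E(c)+1\gtrsim(n+m)\log(n+m)$. Since $C_E(c)\ge1$, we obtain $C_E^*\gtrsim C_V^*+m\log m$.

**Upper bound.** Let $c=c_G^\star$, so that $|c|\le1$ and $c_e\ge1/(2m)$. Fix a start $o$, and put
$$t=\max\{2048\,M(c)^2,\ 4m\ln(8m)\}.$$
Construct the continuous-time walk from independent Poisson clocks, one for each directed edge $(x,y)$. That clock has rate $c_{xy}$ and runs in the local time of $x$. Each of the following events has probability at least $3/4$.

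1. *Every clock first rings before local time $t/2$.* The failure probability is at most $2me^{-t/(4m)}\le1/4$.
2. *Every vertex has $\ell_{\tau(t)}\ge t/2$.* Since $\mathbb E\max|\eta|\le2M(c)$, we have $\max|\eta|\le\sqrt{2t}/4$ with probability at least $7/8$. On that event, $\eta^2/2\le t/16$ and $(\eta+\sqrt{2t})^2/2\ge9t/16$ everywhere. Apply this once to each side of the identity in (F5).
3. *$\tau(t)\le8t$.* Taking expectations in (F5) gives $\mathbb E\tau(t)=2|c|t\le2t$, and Markov's inequality applies.

With probability at least $1/4$ all three hold, and then every edge is crossed in both directions by time $8t$. This is true from every start, so $C_E(c)\le32t$. By (7), $t\lesssim C_V^*+m\log m$. ∎

**The corollary.** Let $C$ be the cover time relevant to the recording function. Repeating blocks of $l$ steps shows that the assumed conductance has $C\le2l$. Theorem 2.5 or Theorem 3.2 then gives $C(c_G^\star)\lesssim l$. By Markov's inequality, a block of $\lceil2C(c_G^\star)\rceil$ steps completes the record with probability at least $1/2$ from any start. Use $\lceil\log_2(1/\delta)\rceil$ blocks. ∎

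### A.3 Limitations and Future Work

The rule reads the whole graph, and we have not optimized its running time or its constant. It is a preprocessing step that shortens the walk given to the reader, and we have not evaluated it experimentally.

Our benchmark is the time a conductance walk needs to produce a complete record from the worst start. Favorable starts, walks with memory, and tasks that need only part of the graph can all do better. Invariance in probability could also be obtained by randomly relabeling the input to any rule, but this generally yields a mixture of Markov chains rather than a single invariant walk.

Two questions remain open. Is $C_V^{\rm inv}(G)=C_V^*(G)$ for every graph? And can a 3-WL rule attain the leading constant in Theorem 2.2?
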